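# A Two-Thirds Law for Tail Completion in Generative Survival Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative survival model EnSurv completes censored records from the pooled Kaplan–Meier curve and then minimizes an energy score. We ask whether its target is at least closer to a patient's true survival curve than the pooled curve from which it is built. Under a monotonicity condition met by the usual lifetime families, it is closer whenever the censoring hazard is at most twice the pooled failure hazard. For independent censoring, this means that at most two thirds of the exits at each time are censorings. The constant is sharp: above it, the learned covariate effect can have the wrong sign. The same threshold governs repeated completion from the model's own tail. Below it, the iteration removes the pooling bias geometrically in every correctly specified convex model. Above it, the iteration can converge to the worst member of such a model. We characterize the time scales on which completion contracts for all survival curves. Replacing $\log t$ by $1-e^{-\bar\kappa t}$ is enough, where $\bar\kappa$ bounds the censoring hazard. This gives consistency for the true conditional survival function under covariate-dependent censoring, without a censoring model.

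## 1 Introduction

In a transplant registry, follow-up ends before most grafts fail. This is an obstacle for generative methods such as engression (Shen and Meinshausen, 2025), which are trained by comparing simulated outcomes with observed ones. One remedy is to complete each censored record with a draw from the tail of a reference survival curve and to treat the result as uncensored.

EnSurv (Pathak et al., 2026) takes the pooled Kaplan–Meier (KM) curve as its reference, as in KM imputation (Taylor et al., 2002). Its authors identify the conditional law that this procedure targets and prove risk consistency for that target. They bound its distance from the true law by a multiple of the censoring probability, and they propose conditional tails as a way to remove the discrepancy. Their bound does not compare the target with the pooled curve itself, which uses no covariates. This leaves a basic question: *does completion improve on the curve that is used to complete?* The answer also decides whether the cheapest conditional tail, the model's own, can be used repeatedly.

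Repeated completion goes back to Efron (1967). Without covariates or model constraints it converges to the KM estimator (Bačák, 2026). With a likelihood it is the EM algorithm (Dempster et al., 1977), and its steps never decrease the observed likelihood. That protection is absent for other losses, although the idea is widely used with them (Buckley and James, 1979; Portnoy, 2003). Pearce et al. (2022) prove a one-step self-correcting property for quantile networks. Yanagisawa (2023) proves that the completed ranked probability score is proper when the tail is correct, and estimates the tail by iteration. Jonkers et al. (2026) show by simulation that such plug-in scores can misrank forecasts. Their own method, censored engression, requires the conditional censoring law, while Zhou et al. (2022) learn a generator for the censored pair. To our knowledge, no earlier result determines when completion reduces error in the geometry of the energy score.

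We make four contributions.

1. We bound the error after completion by a multiple of the error before it, with an exact constant for each reference curve and horizon.
2. We deduce a sharp threshold for EnSurv: a censoring hazard of twice the pooled failure hazard.
3. We characterize the time scales on which the bound holds for every reference curve.
4. We prove an oracle inequality for repeated completion that has no pooling term, with consistency for the true law. We also show that the iteration can fail as soon as the threshold is crossed.

Section 2 gives an example, Section 3 sets up the method, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Motivating Example

Take two groups of equal size and a horizon of 25 years. In group A, a graft fails at year 4 with probability $2/3$ and otherwise outlasts the horizon. In group B, every graft fails at year 5. Independently of group and failure time, a recipient is censored with probability $0.9$ at a uniform time in $(4,5)$, and is otherwise followed to the horizon. Then 60% of records are censored before the horizon, close to the overall rate in the kidney registry studied by Pathak et al. (2026).

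The pooled curve equals $2/3$ on $[4,5)$ and $1/6$ on $[5,25)$. A censored record is therefore completed as a long-term survivor with probability $1/4$. The survival probabilities on $[5,25)$ are as follows.

| | Group A | Group B |
|---|---|---|
| Truth | $1/3$ | $0$ |
| Pooled curve | $1/6$ | $1/6$ |
| After pooled completion | $13/120$ | $27/120$ |

Completion gives group B, which has no long-term survivors, about twice the long-term survival of group A. In either group, the integrated squared error on the log-time scale rises from $\frac19\log\frac54+\frac1{36}\log5\approx0.070$ to $(\frac9{40})^2\log5\approx0.081$. A perfectly trained model thus does worse, by its own criterion, than one that ignores the covariates.

## 3 Methodology

### 3.1 Problem Formulation

Let $T>0$ be the failure time, $C>0$ the censoring time and $X$ the covariates, with $T\perp C\mid X$. We observe independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. Fix a horizon $\tau<\infty$ with $\mathbb P(Y\ge\tau)>0$, and write $S_T(t\mid x)=\mathbb P(T>t\mid X=x)$. We assume that censoring has a hazard $\kappa$ before the horizon:
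$$
G(t\mid x)=\mathbb P(C\ge t\mid X=x)=\exp\Big\{-\int_0^t\kappa(s\mid x)\,ds\Big\}>0,\qquad t\le\tau .
$$
Put $p(x)=1-G(\tau\mid x)$. We drop $x$ from the notation when a profile is fixed.

A *curve* is the restriction to $(0,\tau)$ of the survival function of a positive random variable. It may depend measurably on $x$. A *reference* is a curve $S_0$ with $S_0(\tau-)>0$. The pooled curve $S^\#$, the population limit of the KM estimator, is a reference. If $C$ is independent of $(X,T)$, then $S^\#(t)=\mathbb P(T>t)$.

### 3.2 Model Formulation

Completion from $S_0$ replaces a record censored at $c<\tau$ by a time with survival function $S_0(t)/S_0(c)$ on $[c,\tau)$. The remaining mass is placed at $\tau$. Given the record, the completed time exceeds $t<\tau$ with probability
$$
J_{S_0}(t)=\mathbf 1\{Y>t\}+(1-\delta)\mathbf 1\{Y\le t\}\frac{S_0(t\mid X)}{S_0(Y\mid X)} .
$$
Its survival function given $X=x$ is therefore
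$$
(\Phi S_0)(t)=G(t)S_T(t)+S_0(t)\int_0^t\frac{S_T(c)}{S_0(c)}\,P_{C}(dc), \tag{1}
$$
where $P_C(dc)=\kappa(c)G(c)\,dc$. The target of EnSurv is $S^*=\Phi S^\#$.

A *clock* is a function $\phi$ on $(0,\tau]$ with continuous derivative $w>0$. Let $T^*$ be the completed time, and let $U,U'$ be independent draws from a generator with curve $S$. Truncate all three at $\tau$. Given the record, the energy score on this clock is
$$
\mathbb E|\phi(T^*)-\phi(U)|-\tfrac12\mathbb E|\phi(U)-\phi(U')|=\int_0^\tau\{S^2-2SJ_{S_0}+J_{S_0}\}\,w\,dt . \tag{2}
$$
This is the threshold-weighted score of Gneiting and Ranjan (2011); see also Allen et al. (2023). EnSurv uses the *log clock*, $w(t)=1/t$. Define
$$
\|f\|_x^2=\int_0^\tau f(t\mid x)^2w(t)\,dt,\qquad \|f\|^2=\mathbb E\|f\|_X^2,
$$
with inner products $\langle\cdot,\cdot\rangle_x$ and $\langle\cdot,\cdot\rangle$. We consider curves with $\|1-S\|<\infty$. When finite, the expectation of (2) equals $\|S-\Phi S_0\|^2$ plus a term free of $S$.

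### 3.3 Estimation

Let $\widehat R_n(S;S_0)$ be the sample average of (2), and let $\mathcal S$ be a model consisting of references. *Self-completion* starts from some $\widehat S_0\in\mathcal S$, such as the EnSurv fit. It then chooses $\widehat S_{j+1}\in\mathcal S$ with
$$
\widehat R_n(\widehat S_{j+1};\widehat S_j)\le\inf_{S\in\mathcal S}\widehat R_n(S;\widehat S_j)+\rho_n , \tag{3}
$$
where $\rho_n$ is the optimization error. The same data are used in every round. No density is needed, since a completed time is obtained by sampling the frozen generator until a draw exceeds the censoring time. *Exact* self-completion is the population version, in which $S_{j+1}$ minimizes $\|S-\Phi S_j\|$ over $\mathcal S$.

## 4 Theoretical Properties

We first study one completion step and then its iteration. Both depend on how $\kappa$ compares with
$$
\gamma_{S_0}(t)=\frac{S_0(t)^2w(t)}{\int_t^\tau S_0(s)^2w(s)\,ds},
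$$
the hazard rate of the measure $S_0^2w\,dt$. A *two-group population* has $X$ uniform on $\{-1,1\}$ and $C$ independent of $(X,T)$. We call a reference *regular* if it is free of $x$ and has a continuous negative derivative on $(0,\tau)$.

**Theorem 1 (Error after completion).**

(i) *Fix a profile $x$ and a reference $S_0$. If $\kappa\le k\gamma_{S_0}$ almost everywhere on $(0,\tau)$ for some $k\ge1$, then for every true curve $S_T$,*
$$
\|\Phi S_0-S_T\|_x^2\le k\,p(x)\,\|S_0-S_T\|_x^2 . \tag{4}
$$

(ii) *Let $S_0$ be regular, let $\bar\kappa$ be positive and continuous on $(0,\tau)$, and let $0<k<\sup_t\bar\kappa(t)/\gamma_{S_0}(t)$. There is a two-group population with pooled curve $S_0$ and $\kappa\le\bar\kappa$ in which (4) fails for both groups.*

When $k=1$, completion removes at least the fraction $G(\tau\mid x)$ of the squared error of the reference. No shape assumption on $S_T$ is involved. The bound in Proposition 2 of Pathak et al. (2026) is a multiple of the censoring probability alone, whereas (4) also shrinks with the size of the covariate effect.

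**Theorem 2 (Two-thirds law).** *Use the log clock.*

(i) *Fix a profile $x$ and $\theta>0$. Suppose that the reference $S_0$ has a hazard $\lambda_0$, that $\kappa\le\theta\lambda_0$, and that at least one of $t\lambda_0(t)$ and $t\kappa(t)$ is nondecreasing on $(0,\tau)$. Then*
$$
\|\Phi S_0-S_T\|_x^2\le\max(1,\theta/2)\,p(x)\,\|S_0-S_T\|_x^2 .
$$
*In particular, if $S_0=S^\#$ and $\theta\le2$, then $S^*$ is strictly closer to $S_T$ than $S^\#$ is, unless $S^\#=S_T$.*

(ii) *For every $\theta>2$, there are a horizon and a two-group population satisfying the hypotheses of (i), with $S_0=S^\#$ and $S^\#(t)=e^{-t}$, such that*
$$
\langle S^*-S^\#,\;S_T-S^\#\rangle_x<0
$$
*in both groups. Consequently, $\alpha S^*+(1-\alpha)S^\#$ is strictly farther from $S_T$ than $S^\#$ is, for every $\alpha\in(0,1]$.*

If $C$ is independent of $(X,T)$ and $S^\#$ has hazard $\lambda^\#$, then $\mathbb P(\delta=0\mid Y=t)=\kappa(t)/\{\kappa(t)+\lambda^\#(t)\}$. The condition $\kappa\le2\lambda^\#$ then says that at most two thirds of the exits at each time are censorings. The monotonicity condition holds if either law is Weibull, gamma, log-normal or log-logistic.

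The factor two comes from the square in the energy score. For the Wasserstein distance the corresponding fraction is one half (Proposition A.4).

Because the threshold depends on the clock, one can try to choose a better clock. Call a clock *safe for $\bar\kappa$* if (4) holds with $k=1$ for every reference, every true curve and every censoring hazard $\kappa\le\bar\kappa$.

**Proposition 1 (Safe clocks).** *Let $\bar\kappa$ be positive and continuous on $(0,\tau)$. A clock is safe for $\bar\kappa$ if and only if*
$$
\bar\kappa(t)\int_t^\tau w(s)\,ds\le w(t)\qquad(0<t<\tau). \tag{5}
$$
*In particular:*

(i) *the clock $1-e^{-\bar\kappa t}$ is safe for the constant bound $\bar\kappa$, at every horizon;*

(ii) *on the log clock, (4) holds with $k=1$ whenever the censoring density is nondecreasing on $(0,\tau)$.*

Part (ii) covers administrative censoring with uniform accrual, however heavy. Part (i) covers any censoring with bounded hazard, whatever its dependence on the covariates. We now iterate.

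**Theorem 3 (Convergence of self-completion).** *Let $S_0$ be a reference and suppose that $p=\operatorname{ess\,sup}p(X)<1$. Suppose also that $\kappa\le\gamma_S$ for almost every $(t,x)$, for each $S\in\mathcal S\cup\{S_0\}$. Let $S_1,S_2,\ldots\in\mathcal S$ satisfy*
$$
\|S_{j+1}-\Phi S_j\|^2\le\inf_{S\in\mathcal S}\|S-\Phi S_j\|^2+\xi\qquad(j\ge0),
$$
*and put $e_j=\|S_j-S_T\|$.*

(i) *For any model, with $a=\sup_j\inf_{S\in\mathcal S}\|S-\Phi S_j\|^2$,*
$$
e_j\le p^{j/2}e_0+\frac{\sqrt{a+\xi}}{1-\sqrt p}.
$$

(ii) *For a convex model, with $d=\inf_{S\in\mathcal S}\|S-S_T\|$,*
$$
e_j\le p^{j/2}e_0+\frac{d}{\sqrt{1-p}}+\frac{\sqrt\xi}{1-\sqrt p}. \tag{6}
$$

*The condition $\kappa\le\gamma_S$ holds on any clock that satisfies (5) with $\bar\kappa\ge\kappa$. It holds on the log clock if $S$ satisfies the hypotheses of Theorem 2(i) with $\theta=2$ at almost every profile.*

The error bound for EnSurv (Pathak et al., 2026, Proposition S.2) has a pooling term that does not decrease with the sample size. Here its place is taken by $p^{j/2}e_0$, which decreases geometrically in the number of rounds. In part (ii), the model needs to approximate only the true law.

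**Corollary 1 (Consistency for the true law).** *Suppose that $\kappa(t\mid x)\le\bar\kappa$ for a positive constant $\bar\kappa$. Use the clock $1-e^{-\bar\kappa t}$ and put $\bar p=1-e^{-\bar\kappa\tau}$. Let $\mathcal S=\{Q_\nu:\nu\in\Theta\}$ be convex, with $\Theta$ a compact metric space and $\nu\mapsto Q_\nu(t\mid x)$ continuous for every $(t,x)$. Let $\widehat S_j$ satisfy (3).*

(i) *If $\rho_n\to0$ in probability and $j_n\to\infty$, then*
$$
\|\widehat S_{j_n}-S_T\|\le \frac d{\sqrt{1-p}}+o_P(1).
$$

(ii) *Suppose that $\mathcal S$ consists of the mixtures of finitely many fixed curves, all bounded below by some $s_0>0$. If $\rho_n=0$ and $j_n\ge\log n/\log(1/\bar p)$, then $o_P(1)$ may be replaced by $O_P(n^{-1/2})$.*

Convexity can be obtained by mixing. If a compact family has the stated continuity, so does the family of all its mixtures, indexed by the mixing law with the weak topology. A mixture of generators is again a generator.

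The last theorem shows that neither the constant two nor the rate of the exponential clock can be relaxed in Theorem 3.

**Theorem 4 (Divergence above the threshold).** *Consider either*

(a) *the log clock and any $\theta>2$; or*

(b) *the clock $1-e^{-bt}$ and any constant $\bar\kappa>b>0$.*

*There are a horizon, a two-group population and a model $\{Q_\beta:|\beta|\le\varepsilon\}$, affine in $\beta$, with $Q_0=S^\#$ and $Q_{\varepsilon/2}=S_T$. In case (a), every $Q_\beta$ satisfies the hypotheses of Theorem 2(i) with this $\theta$. In case (b), $\kappa\le\bar\kappa$. Moreover:*

(i) *Exact self-completion from any $\beta\ne\varepsilon/2$ never moves toward the truth, and it stops at an endpoint of $[-\varepsilon,\varepsilon]$ after finitely many steps.*

(ii) *Started from the pooled curve, its first step has $\beta<0$. Its limit is $\beta=-\varepsilon$, the member of the model farthest from the truth.*

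In case (a), the first step in (ii) is the population EnSurv fit. Its covariate effect has the wrong sign, although the model is correct and censoring is completely independent.

**Remark 1.** The curves $Q_\beta$ have the pre-additive noise form $g(x+\epsilon)$ used by EnSurv, if $g$ is unrestricted. Take $\epsilon$ uniform on $(0,1)$, and let $u\mapsto g(x+u)$ be the log-time quantile function of group $x$. The two definitions do not conflict, because $(-1,0)$ and $(1,2)$ are disjoint.

## 5 Discussion

Whether completion helps depends on how fast follow-up is lost, relative to how fast the weight $S_0^2w$ decays. For EnSurv this gives a sharp ratio of two between the censoring and failure hazards. A change of clock turns completion into a contraction for every reference, and repeating it then removes the pooling bias. The only information about censoring that this requires is a bound on its hazard.

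### Limitations and Future Directions

The threshold is a worst-case statement, so crossing it permits harm but does not imply it. Near the threshold, our examples use long horizons and small, crossing effects. The condition is also local in time. As Section 2 shows, an overall censoring rate of 60% does not verify it. We have run no experiments and draw no conclusion about the kidney registry.

We exclude atoms of censoring before the horizon. The exponential clock gives little weight to late times, so conclusions about those times lose a factor of order $e^{\bar\kappa\tau}$ in squared error. For a nonconvex network class, Theorem 3(i) requires approximation of the completed targets as well as approximate global minimization. We have not analyzed gradient training.

# Supplementary Material

## A Additional Theoretical Results

Lemma A.1 shows that completion acts linearly on relative errors. It rewrites the distortion identity of Pathak et al. (2026, Proposition S.1) for a general reference. Related operators were studied in the likelihood geometry by Ritov and Wellner (1988) and Efron and Johnstone (1990). Lemmas A.2 and A.3 supply our counterexamples.

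**Lemma A.1 (Relative error).** *Fix a profile and put $r=1-S_T/S_0$, which is bounded. Define*
$$
(Dr)(t)=\int_0^t\{r(t)-r(c)\}\,P_C(dc).
$$
*Then*
$$
S_0-S_T=S_0r,\qquad \Phi S_0-S_T=S_0\,Dr,\qquad (S_0-\Phi S_0)(t)=S_0(t)\,\mathbb E\,r(t\wedge C).
$$

**Lemma A.2 (Two-group populations).** *Let $S_0$ be regular and $r\in C_c^\infty(0,\tau)$. For all sufficiently small $|\beta|$,*
$$
Q_\beta(t\mid x)=S_0(t)\{1-\beta x\,r(t)\},\qquad x=\pm1,
$$
*is a reference. A two-group population with $S_T=Q_\beta$ has pooled curve $S_0$, and $1-S_T/S_0=\beta xr$.*

**Lemma A.3 (A reversed direction).** *Let $\lambda,c_0>0$, and let $C$ have hazard $\kappa_0\mathbf 1\{t>c_0\}$. Let $w(t)=be^{-bt}$ with $b>0$, or let $w(t)=1/t$ and put $b=0$. If $\kappa_0>2\lambda+b$, there are $\tau>c_0$ and $r\in C_c^\infty(c_0,\tau)$ such that*
$$
B(r):=\int_0^\tau r(t)\,\mathbb E\{r(t\wedge C)\}\,e^{-2\lambda t}w(t)\,dt<0 .
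$$

The Wasserstein distance between two laws of $\phi(T\wedge\tau)$ is the norm $\|f\|_{1,x}=\int_0^\tau|f|\,w\,dt$ of the difference of their curves. For this distance the best constant can be computed for each individual censoring law.

**Proposition A.4 (Wasserstein error).** *Fix a profile, and let*
$$
m(t)=\frac{\int_t^\tau S_0w\,ds}{S_0(t)w(t)},\qquad 
A=\operatorname*{ess\,sup}_{0<t<\tau}\big[1-G(t)\{1-\kappa(t)m(t)\}\big].
$$
*Then $\|\Phi S_0-S_T\|_{1,x}\le A\|S_0-S_T\|_{1,x}$. If $S_0$ is regular and $\kappa$ is piecewise continuous, no smaller constant works for all $S_T$. In that case, completion never increases the Wasserstein error if and only if $\kappa m\le1$ almost everywhere.*

For $S_0(t)=e^{-t}$ on the log clock, $m(t)=\int_0^{\tau-t}e^{-u}\,t/(t+u)\,du<1$, and $m(\tau/2)\to1$ as $\tau\to\infty$. A constant censoring hazard is therefore harmless at all horizons exactly when it is at most the failure hazard.

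## B Mathematical Proofs

### B.1 Proof for Lemma A.1

The first identity is the definition of $r$. Since $1-G(t)=\int_0^tP_C(dc)$, equation (1) gives
$$
(\Phi S_0-S_T)(t)=S_0(t)\int_0^t\Big\{\frac{S_T(c)}{S_0(c)}-\frac{S_T(t)}{S_0(t)}\Big\}P_C(dc)=S_0(t)(Dr)(t).
$$
Subtract this from the first identity and use
$$
r(t)-(Dr)(t)=G(t)r(t)+\int_0^tr\,dP_C=\mathbb E\,r(t\wedge C).\qquad\square
$$

### B.2 Proof for Lemma A.2

Outside the support of $r$, we have $Q_\beta=S_0$. On that compact set, $S_0'$ is bounded away from zero, and $Q_\beta'\to S_0'$ uniformly as $\beta\to0$. Hence $Q_\beta$ is decreasing for small $|\beta|$, with the same limits as $S_0$ at $0$ and $\tau$. Its average over $x=\pm1$ is $S_0$. This average is the pooled curve because $C$ is independent of $(X,T)$. $\square$

### B.3 Proof for Lemma A.3

Put $\sigma=2\lambda+b$ and $\omega=\frac12(\kappa_0^2-\sigma^2)^{1/2}>0$, and fix $L>\pi/\omega$. Approximating $\sin(\pi s/L)$ in $H_0^1(0,L)$ gives $f_0\in C_c^\infty(0,L)$ with
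$$
\int_0^L(f_0'^2-\omega^2f_0^2)\,ds<0. \tag{7}
$$
For $t_0\ge c_0$, set
$$
\tau=t_0+L,\qquad f(t)=f_0(t-t_0),\qquad u(t)=e^{-(\kappa_0-\sigma)t/2}f(t),\qquad r=u'/G.
$$
On the support of $f$ we have $G(t)=e^{-\kappa_0(t-c_0)}$. Thus $r\in C_c^\infty(c_0,\tau)$, and
$$
\mathbb E\,r(t\wedge C)=G(t)r(t)+\int_0^t\kappa_0Gr\,dc=u'(t)+\kappa_0u(t).
$$
Write $e^{-2\lambda t}w(t)=e^{-\sigma t}v(t)$, where $v(t)=b$ or $v(t)=1/t$. Then
$$
\begin{aligned}
e^{\kappa_0c_0}B(r)&=\int e^{(\kappa_0-\sigma)t}\,u'(u'+\kappa_0u)\,v\,dt\\
&=\int\Big(f'-\frac{\kappa_0-\sigma}2f\Big)\Big(f'+\frac{\kappa_0+\sigma}2f\Big)v\,dt\\
&=\int_0^L\big(f_0'^2+\sigma f_0f_0'-\omega^2f_0^2\big)(s)\,v(t_0+s)\,ds .
\end{aligned}
$$
Since $\int f_0f_0'=0$, this is negative by (7) when $v$ is constant. When $v(t)=1/t$, we have $t_0v(t_0+s)\to1$ uniformly on $[0,L]$. The integral is then negative for all large $t_0$. $\square$

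### B.4 Proof for Theorem 1

(i) Let $\mu(dt)=S_0^2w\,dt$ and $M(t)=\mu((t,\tau))$. By Lemma A.1, we must show that $\int(Dr)^2d\mu\le kp(x)\int r^2d\mu$. The Cauchy–Schwarz inequality gives
$$
(Dr)(t)^2\le p(x)\int_0^t\{r(t)-r(c)\}^2P_C(dc).
$$
It therefore suffices to prove
$$
\iint_{c<t}\{r(t)-r(c)\}^2P_C(dc)\,\mu(dt)\le k\int r^2d\mu . \tag{8}
$$

We write $\mu$ as a mixture of truncated laws, using the ratio characterization of the hazard rate order (Shaked and Shanthikumar, 2007, Section 1.B). Put $H=G^{1/k}$ and $N=M/H$. The function $N$ is positive and locally absolutely continuous on $(0,\tau)$, and
$$
(\log N)'=-\gamma_{S_0}+\kappa/k\le0 .
$$
Also $N(\tau-)=0$, because $H(\tau)>0$. Hence $N(t)=\eta((t,\tau))$ for the nonnegative $\sigma$-finite measure $\eta(ds)=-N'(s)\,ds$.

Let $V$ have survival function $H$ on $(0,\tau)$. For $0<s<\tau$, let $\mu_s$ be the law of $V\wedge s$. Since $\mu_s((t,\tau))=H(t)\mathbf 1\{t<s\}$,
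$$
\int\mu_s((t,\tau))\,\eta(ds)=H(t)N(t)=M(t).
$$
Thus $\mu=\int\mu_s\,\eta(ds)$.

The probability measure $\mu_s$ is carried by $(0,s]$. On $(0,s)$ it has density $\kappa G^{1/k}/k\ge\kappa G/k$, so $P_C\le k\mu_s$ there. By symmetry in $c$ and $t$,
$$
\begin{aligned}
\iint_{c<t}\{r(t)-r(c)\}^2P_C(dc)\,\mu_s(dt)
&\le k\iint_{c<t}\{r(t)-r(c)\}^2\mu_s(dc)\,\mu_s(dt)\\
&=k\operatorname{Var}_{\mu_s}(r)\le k\int r^2d\mu_s .
\end{aligned}
$$
Integrating with respect to $\eta$ and applying Tonelli's theorem proves (8).

(ii) Choose $t_0$ with $\bar\kappa(t_0)/\gamma_{S_0}(t_0)>k$. Then choose a nonnegative $\psi\in C_c^\infty(0,1)$ close enough to the constant one in $L^2$ that
$$
\frac{(\int\psi)^2}{\int\psi^2}\cdot\frac{\bar\kappa(t_0)}{\gamma_{S_0}(t_0)}>k . \tag{9}
$$
For small $h>0$, take $\kappa=\bar\kappa\mathbf 1_{[t_0,t_0+h]}$ and $r(t)=\psi((t-t_0)/h)$. As $h\to0$,
$$
p(x)\sim h\bar\kappa(t_0),\qquad \int r^2d\mu\sim hS_0(t_0)^2w(t_0)\int\psi^2 .
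$$
On $(t_0+h,\tau)$, the function $Dr$ is the constant $-\int r\,dP_C\sim-h\bar\kappa(t_0)\int\psi$. Hence
$$
\int(Dr)^2d\mu\ge\{1+o(1)\}\,M(t_0)\,h^2\bar\kappa(t_0)^2\Big(\int\psi\Big)^2 .
$$
By (9), $\int(Dr)^2d\mu>kp(x)\int r^2d\mu$ for small $h$. Fix such an $h$ and apply Lemma A.2 with a small $\beta\ne0$. Both sides are multiplied by $\beta^2$, so (4) fails in both groups. $\square$

### B.5 Proof for Theorem 2

(i) Let $\ell(t)$ be whichever of $t\lambda_0(t)$ and $t\kappa(t)/\theta$ is nondecreasing. In either case,
$$
t\kappa(t)/\theta\le\ell(t)\le s\lambda_0(s)\qquad(t\le s<\tau).
$$
Integrating the second inequality gives $S_0(s)\le S_0(t)(s/t)^{-\ell(t)}$. If $\ell(t)>0$, then
$$
\int_t^\tau S_0(s)^2\frac{ds}s\le S_0(t)^2\int_t^\infty(s/t)^{-2\ell(t)}\frac{ds}s=\frac{S_0(t)^2}{2\ell(t)} .
$$
Thus $t\gamma_{S_0}(t)\ge2\ell(t)$, which is also true when $\ell(t)=0$. We obtain
$$
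\kappa\le(\theta/2)\,\gamma_{S_0}. \tag{10}
$$
Apply Theorem 1(i) with $k=\max(1,\theta/2)$. The last assertion follows from $p(x)<1$.

(ii) Apply Lemma A.3 with $\lambda=1$, $\kappa_0=\theta$ and $w(t)=1/t$. Build the population of Lemma A.2 from $S_0(t)=e^{-t}$, this $r$, and a small $\beta\ne0$. The hypotheses of (i) hold, and Lemma A.1 gives
$$
\langle S^*-S^\#,S_T-S^\#\rangle_x=\beta^2B(r)<0 .
$$
For $\alpha>0$, expanding the square gives
$$
\|S^\#+\alpha(S^*-S^\#)-S_T\|_x^2\ge\|S^\#-S_T\|_x^2-2\alpha\beta^2B(r)>\|S^\#-S_T\|_x^2 .\qquad\square
$$

### B.6 Proof for Proposition 1

Every reference is nonincreasing, so
$$
\gamma_{S_0}(t)\ge\frac{w(t)}{\int_t^\tau w\,ds}. \tag{11}
$$
Thus (5) implies $\kappa\le\gamma_{S_0}$, and Theorem 1(i) applies with $k=1$.

Conversely, suppose that (5) fails at $t_0$. For $S_0(t)=e^{-\lambda t}$, the two sides of (11) agree in the limit $\lambda\downarrow0$. Hence $\bar\kappa(t_0)>\gamma_{S_0}(t_0)$ for small $\lambda$. Theorem 1(ii) with $k=1$ shows that the clock is not safe.

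For (i), $w(t)=\bar\kappa e^{-\bar\kappa t}$ satisfies $\bar\kappa\int_t^\tau w\,ds=w(t)-w(\tau)\le w(t)$.

For (ii), let $g$ be the censoring density. Then $G(t)\ge\int_t^\tau g\,ds\ge(\tau-t)g(t)$, so $\kappa(t)\le1/(\tau-t)$. This bound satisfies (5) on the log clock, because $\log(\tau/t)\le(\tau-t)/t$. $\square$

### B.7 Proof for Theorem 3

The final assertions of the theorem follow from (10) and (11). For the rest, we compose a contraction with a projection, as Tsitsiklis and Van Roy (1997) do for temporal-difference learning. Integrating (4) over $X$ gives
$$
\|\Phi S_j-S_T\|\le\sqrt p\,e_j .
$$

(i) The triangle inequality gives $e_{j+1}\le\sqrt p\,e_j+\sqrt{a+\xi}$. Iterate this bound.

(ii) Identify each curve $S$ with $S-S_T\in L^2(P_X\otimes w\,dt)$, so that the truth is the origin. Let $\Pi$ be the projection onto the closure of $\mathcal S$. Put $y=\Phi S_j$ and $q=\Pi y$. For every $s$ in that closure,
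$$
\langle y-q,s-q\rangle\le0 . \tag{12}
$$
With $s=S_{j+1}$, this gives
$$
\|S_{j+1}-q\|^2\le\|S_{j+1}-y\|^2-\|q-y\|^2\le\xi . \tag{13}
$$
The rest of the proof uses only the bound $\|S_{j+1}-q\|^2\le\xi$.

Next take $s=\Pi0$, so that $\|s\|=d$. Inequality (12) is equivalent to $\|q-(y+s)/2\|\le\|y-s\|/2$. By the parallelogram law,
$$
\|q\|\le\tfrac12(\|y+s\|+\|y-s\|)\le(\|y\|^2+d^2)^{1/2}.
$$
Together with (13), this yields
$$
e_{j+1}\le(pe_j^2+d^2)^{1/2}+\sqrt\xi .
$$
The map $z\mapsto(pz^2+d^2)^{1/2}$ is nondecreasing and $\sqrt p$-Lipschitz on $[0,\infty)$, and it fixes $\bar e=d/\sqrt{1-p}$. Hence
$$
(e_{j+1}-\bar e)_+\le\sqrt p\,(e_j-\bar e)_++\sqrt\xi .
$$
Iteration gives (6). $\square$

### B.8 Proof for Corollary 1

We use two results from van der Vaart (1998). A uniformly bounded class of measurable functions is Glivenko–Cantelli if it is indexed pointwise continuously by a compact metric space (Example 19.8). It is Donsker if it is indexed by a bounded Euclidean set and is uniformly Lipschitz in the index (Example 19.7).

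The clock satisfies (5), so Theorem 3 applies. We have $p\le\bar p<1$, and $e_0\le1$ because $\int_0^\tau w\,dt\le1$.

(i) With $S=Q_\nu$ and $S_0=Q_{\nu'}$, the loss (2) lies in $[0,1]$. It is continuous in $(\nu,\nu')$ by dominated convergence, since the denominator of $J_{Q_{\nu'}}$ is positive and continuous in $\nu'$. Hence
$$
\Delta_n=\sup_{\nu,\nu'}\big|\widehat R_n(Q_\nu;Q_{\nu'})-\mathbb E\widehat R_n(Q_\nu;Q_{\nu'})\big|\to0
$$
almost surely. For every realization of the data, (3) implies the hypothesis of Theorem 3 for all $j$ at once, with $\xi=2\Delta_n+\rho_n$. Apply (6).

(ii) Let $h_1,\ldots,h_K$ be an orthonormal basis for the span of $\mathcal S$. Choose each as a linear combination of the given curves, so that it is bounded. Let $P_n$ and $P$ be the empirical and population laws of a record, and put
$$
\zeta_n^2=\sum_{l=1}^K\;\sup_{S,S'\in\mathcal S}\Big|(P_n-P)\int_0^\tau(S-J_{S'})\,h_l\,w\,dt\Big|^2 .
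$$
The denominators of $J_{S'}$ are at least $s_0$, so these integrals are uniformly Lipschitz in the mixing weights of $S$ and $S'$. The Donsker property gives $\zeta_n=O_P(n^{-1/2})$.

Put $q=\Pi\Phi\widehat S_j$ and $h=\widehat S_{j+1}-q$. Here $q\in\mathcal S$, since $\mathcal S$ is compact. Optimality over the convex set $\mathcal S$, in the sample and in the population, gives
$$
P_n\int_0^\tau(\widehat S_{j+1}-J_{\widehat S_j})\,h\,w\,dt\le0,\qquad\langle q-\Phi\widehat S_j,h\rangle\ge0 .
$$
Therefore
$$
\|h\|^2\le\langle\widehat S_{j+1}-\Phi\widehat S_j,h\rangle\le(P-P_n)\int_0^\tau(\widehat S_{j+1}-J_{\widehat S_j})\,h\,w\,dt\le\zeta_n\|h\|
$$
almost surely. The last step expands $h$ in the basis and uses the Cauchy–Schwarz inequality.

Thus $\|\widehat S_{j+1}-q\|^2\le\zeta_n^2$ for every $j$, and the proof of (6) applies with $\xi=\zeta_n^2$. Finally, $p^{j_n/2}\le n^{-1/2}$. $\square$

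### B.9 Proof for Theorem 4

The mechanism resembles the divergence of off-policy value iteration with function approximation (Baird, 1995).

In case (a), take $\lambda=1$ and $\kappa_0\in(2,\theta)$. In case (b), take $\kappa_0=\bar\kappa$ and $0<\lambda<(\bar\kappa-b)/2$. Let $C$, $\tau$ and $r$ be as in Lemma A.3. Define $Q_\beta$ by Lemma A.2 with $S_0(t)=e^{-\lambda t}$.

The hazard of $Q_\beta$ is $\lambda+\beta xr'/(1-\beta xr)$, which tends to $\lambda$ uniformly as $\beta\to0$. Also, $t\kappa(t)$ is nondecreasing. In case (a), the hypotheses of Theorem 2(i) therefore hold for all small $|\beta|$.

Let the true parameter be $\beta_\star$, and put $r_{\beta,x}=r/(1-\beta xr)$. Then
$$
1-Q_{\beta_\star}/Q_\beta=(\beta_\star-\beta)\,x\,r_{\beta,x}.
$$
Define
$$
v_\beta(t\mid x)=Q_\beta(t\mid x)\,\mathbb E\,r_{\beta,x}(t\wedge C),\qquad
\chi(\beta)=\frac{\langle S_0r,v_\beta\rangle}{\|S_0r\|^2}.
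$$
Lemma A.1, applied with reference $Q_\beta$, gives
$$
Q_{\beta'}-\Phi Q_\beta=x\big\{(\beta_\star-\beta)v_\beta-(\beta'-\beta)S_0r\big\}.
$$
The squared norm of this expression is a strictly convex quadratic in $\beta'$. Its minimizer over $\mathbb R$ satisfies
$$
\beta'-\beta_\star=\{1-\chi(\beta)\}(\beta-\beta_\star). \tag{14}
$$
Its minimizer over $[-\varepsilon,\varepsilon]$ is the point of that interval nearest to this $\beta'$.

The function $\chi$ does not depend on $\beta_\star$. It is continuous near zero by dominated convergence, and $\chi(0)=B(r)/\|S_0r\|^2<0$. Choose $\varepsilon$ small enough that the preceding requirements hold and $\chi\le\chi(0)/2$ on $[-\varepsilon,\varepsilon]$. Set $\beta_\star=\varepsilon/2$.

By (14), each step preserves the sign of $\beta-\beta_\star$. It multiplies $|\beta-\beta_\star|$ by at least $1+|\chi(0)|/2$ until an endpoint is reached. Both endpoints are fixed by the constrained update. This proves (i).

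From $\beta=0$, the first step is $\max\{-\varepsilon,\beta_\star\chi(0)\}<0$, and the iteration ends at $-\varepsilon$. This point maximizes $\|Q_\beta-S_T\|=|\beta-\beta_\star|\,\|S_0r\|$ over the model, which proves (ii). $\square$

### B.10 Proof for Proposition A.4

Let $\mu_1(dt)=S_0w\,dt$. We have $Dr=(1-G)r-\int_0^{\,\cdot}r\kappa G\,dc$, so Tonelli's theorem gives
$$
\int|Dr|\,d\mu_1\le\int|r|(1-G)\,d\mu_1+\int_0^\tau|r(c)|\,\kappa(c)G(c)\,\mu_1((c,\tau))\,dc=\int|r|\,(1-G+G\kappa m)\,d\mu_1 .
$$
With Lemma A.1, this is the asserted bound.

For sharpness, let $t_0$ be a continuity point of $\kappa$. Take $r(t)=\psi((t-t_0)/h)$, with $\psi\in C_c^\infty(0,1)$ nonnegative and not identically zero. The function $Dr$ vanishes before $t_0$. It equals $(1-G)r+O(h)$ on $[t_0,t_0+h]$ and $-\int r\kappa G\,dc$ afterwards. Therefore
$$
\frac{\int|Dr|\,d\mu_1}{\int|r|\,d\mu_1}\longrightarrow1-G(t_0)+G(t_0)\kappa(t_0)m(t_0)\qquad(h\to0).
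$$
By Lemma A.2, small multiples of $r$ are relative errors of true curves. Taking the supremum over $t_0$ shows that $A$ cannot be lowered. Since $G>0$, we have $A\le1$ exactly when $\kappa m\le1$ almost everywhere. $\square$
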